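\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\bet}{\mathrm{bet}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Sharp horizon bounds for stochastic economic MPC of Markovian switching systems with small, forecast random cost perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for economic model predictive control (EMPC) usually assume dissipativity or ergodicity. Without them, the loss in average cost need not vanish as the horizon $N$ grows. We show that arbitrarily small random variations of the cost can replace these assumptions. We consider Markovian switching systems whose value functions have oscillation at most $C$, which follows from a controllability condition. At each step the cost is perturbed by an independent random function of amplitude $\sigma$, whose coefficients are bounded and have finite Fisher information. The controller knows the perturbations over its horizon, but not the future modes. If there are $S$ state--mode pairs, each perturbed independently, scenario-tree EMPC loses $O(C\exp(-c\sigma^2N/(SC^2)))$. For a compact state set in $\R^n$, Lipschitz value functions and a random cosine series with decay exponent $s>n+1$, it loses $O((\sigma^2N)^{-1/(2s-2)})$. For small $\sigma$, worst-case examples with odd horizons and no terminal constraint match both bounds up to constants.
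\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
EMPC minimizes an operating cost over a receding horizon, with the aim of running the plant at the best possible long-run cost. For deterministic systems this aim is met when the problem is strictly dissipative at a steady state \citep{AAR,Gru}. It can fail otherwise. \citet{MG} give a three-state system on which EMPC postpones the optimal periodic regime forever, for arbitrarily long horizons. Known remedies change the controller, by applying several inputs at once \citep{MG} or by discounting the predicted costs \citep{SHMA}.

\citet{SHPB} formulated EMPC for Markovian switching systems. Their terminal constraint places the state at the steady state of the most likely next mode, the \emph{bet node}. They bound the closed-loop cost by the cost of hopping between steady states, and they study mean square stability under a common optimal equilibrium and strict stochastic dissipativity. When the steady states depend on the mode, hopping is generally not optimal. Their bound therefore does not say whether the controller approaches the optimal cost, or how long a horizon it needs.

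Other analyses also assume a property that makes the end of the horizon irrelevant. Time-varying EMPC is studied under a turnpike assumption \citep{GP}, and stochastic MPC under stochastic dissipativity \citep{SOBFG}. Undiscounted rolling horizon bounds for Markov decision processes use ergodicity conditions on the transition laws \citep{HL,AS}.

Randomness in the cost is known to produce such a property when the planner knows the whole future. Products of random max-plus matrices generically lose memory \citep{Mai,Mer}. Randomly forced Hamilton--Jacobi equations on the torus forget their initial data exponentially fast, almost surely \citep{EKMS,IKZ}. These results concern single optimal paths, not policies on a scenario tree, and they do not give the rate as a function of the noise level. Polynomial bounds in the inverse noise level are the subject of smoothed analysis \citep{ST}; see \citet{LS} for value iteration in deterministic games. There the perturbation is constant in time, and a small constant perturbation does not repair the example of \citet{MG}.

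\subsection{Contributions}
We give a smoothed analysis of undiscounted scenario-tree EMPC, with or without the bet-node constraint. The perturbation is bounded, independent in time and known over the horizon. We assume that the value functions have bounded oscillation, and on general compact sets also a Lipschitz bound. We assume no convexity, dissipativity, common equilibrium or ergodicity of the plant.

The main result bounds the influence of the end of the horizon (Theorem~\ref{thm:memory}). It implies that EMPC approaches the best average cost of any controller, at an explicit rate (Theorem~\ref{thm:performance}). On a finite state set, a horizon of order $SC^2\sigma^{-2}\log(C/\eps)$ gives loss $\eps$, and the closed loop approaches a unique optimal regime in distribution (Theorem~\ref{thm:turnpike}). Theorem~\ref{thm:lower} shows that the performance rates are sharp in the worst case. To our knowledge, these are the first horizon bounds for such problems that are polynomial in $1/\sigma$.

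The scale $C^2/\sigma^2$ is that of the argument of \citet{IM}, made rigorous for spin systems by \citet{AW}: accumulated random fluctuations eventually exceed any bounded boundary effect. Shifting the noise by the difference of two solutions is a standard device in asymptotic coupling \citep{HMS}, where it compares laws. We use two opposite shifts and concavity of the Bellman operator to obtain contraction under the \emph{same} noise. Our lower bounds build on the example of \citet{MG}.

\subsection{Notation and mathematical preliminaries}
For a bounded function $g$, let $\osc g=\sup g-\inf g$. We write $\N=\{0,1,\dots\}$, and $|m|=\max_l m_l$ for $m\in\N^n$. The total variation distance is $d_{\rm TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, so that
\[
\Big|\int g\,d\mu-\int g\,d\mu'\Big|\le d_{\rm TV}(\mu,\mu')\osc g .
\]
If $H=\int\sqrt{d\mu\,d\mu'}$ is the Hellinger affinity, then $d_{\rm TV}\le\sqrt{2(1-H)}$.

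\section{Stochastic Economic Model Predictive Control}

\subsection{System dynamics}
We study the system
\begin{equation}
x_{k+1}=f(x_k,u_k,\theta_k),\qquad (x_k,u_k)\in Y_{\theta_k},\qquad x_k\in X,
\end{equation}
where $\theta_k$ is a Markov chain on $\NN=\{1,\dots,\nu\}$ with transition matrix $P=(p_{ij})$. The pair $z_k=(x_k,\theta_k)\in Z:=X\times\NN$ is measured at time $k$. As in \citet{SHPB}, $\bet(i)$ is a mode $j$ that maximizes $p_{ij}$.

\begin{assumption}[Well-posedness]\label{as:wp}
The chain is irreducible and aperiodic. The sets $X\subseteq[0,1]^n$ and $Y_i$ are compact, and $f$ and the nominal cost $\ell(x,u,i)$ are continuous. For every $(x,i)\in Z$, the set $U(x,i)=\{u:(x,u)\in Y_i,\ f(x,u,i)\in X\}$ is nonempty.
\end{assumption}

The stage cost at time $k\in\mathbb Z$ is
\[
\ell_k(x,u,i)=\ell(x,u,i)+\xi_k(x,i),\qquad \xi_k=\sigma\sum_\alpha\zeta_{k,\alpha}\phi_\alpha,\qquad\sigma>0 .
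\]
We call $\xi_k$ the \emph{price} at time $k$.

\begin{assumption}[Random prices]\label{as:noise}
The coefficients $\zeta_{k,\alpha}$ are independent of each other and of the modes. They have a common even density $\rho$, supported in $[-1,1]$, with $\sqrt\rho\in H^1(\R)$. One of two cases holds.
\begin{itemize}
\item[(T)] \emph{Tabular prices.} The set $Z$ has $S<\infty$ elements, and the $\phi_\alpha$ are the indicators of its points.
\item[(F)] \emph{Fourier prices.} For some $s>n+1$, the $\phi_\alpha$ are the functions
\[
\phi_{m,j}(x,i)=\mathbf 1_{\{i=j\}}(1+|m|)^{-s}\prod_{l=1}^n\cos(\pi m_lx_l),\qquad m\in\N^n,\ j\in\NN .
\]
\end{itemize}
\end{assumption}

In both cases $\|\xi_k\|_\infty=O(\sigma)$ surely, so there are no rare large shocks. Let $I=4\|(\sqrt\rho)'\|_2^2$ be the Fisher information. For example, $\rho(t)=\cos^2(\pi t/2)$ has $I=\pi^2$. We use the standard facts
\begin{equation}\label{eq:fisher}
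I\ge1,\qquad \rho\le\sqrt I/2,\qquad \int\sqrt{\rho(t)\rho(t-a)}\,dt\ge1-Ia^2/8 .
\end{equation}

\subsection{Model predictive control}
At time $k$ the controller knows $z_k$ and $\xi_k,\dots,\xi_{k+N-1}$. It solves
\begin{equation}\label{eq:mpc}
V_k^N(z)=\inf\ \E^\theta\Big[\sum_{j=k}^{k+N-1}\ell_j(x_j,u_j,\theta_j)\ \Big|\ z_k=z\Big],
\end{equation}
where $\E^\theta$ averages over the modes only. The infimum is over policies with $u_j\in U(z_j)$ depending on $\theta_k,\dots,\theta_j$. There is either no terminal constraint, or the bet-node constraint
\[
x_{k+N}=x_s^{\bet(\theta_{k+N-1})}
\]
for given steady states $x_s^i\in X$. The first input of a minimizer is applied, with ties broken by a fixed Borel rule.

\begin{assumption}[Regular value functions]\label{as:reg}
There are $M\ge1$ and $C>0$ such that, for all $N\ge M$ and all choices of coefficients $\zeta_{k,\alpha}\in[-2,2]$, the function $V_k^N$ is finite and $\osc V_k^N\le C$. In case (F), it is also $C$-Lipschitz in $x$.
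\end{assumption}

In particular, problem \eqref{eq:mpc} is recursively feasible for $N\ge M$. The assumption follows from controllability.

\begin{proposition}\label{prop:control}
Let Assumptions~\ref{as:wp} and~\ref{as:noise} hold. Suppose that \eqref{eq:mpc} with $N=M$ is feasible from some state in each mode. Suppose also that, for every $M$-step policy from $(x,i)$ and every $x'\in X$, some policy from $(x',i)$ achieves $x'_M=x_M$ along all mode sequences. In case (F), suppose further that $\ell$ is Lipschitz and that this policy satisfies
\[
\|x_j-x_j'\|+\|u_j-u_j'\|\le K\|x-x'\|,\qquad j<M,
\]
with $K$ fixed. Then Assumption~\ref{as:reg} holds, with one $C$ for all $\sigma\le1$.
\end{proposition}

\begin{proof}
Let $B$ bound the oscillation of the stage costs $\ell_k$. Merging in $M$ steps shows that $V_k^N(\cdot,i)$ is finite with oscillation at most $MB$ for $N\ge M$. In case (F) it also gives the Lipschitz constant $MK\sup\operatorname{Lip}\ell_k$.

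It remains to compare modes. Put $w_k^N(i)=\inf_xV_k^N(x,i)$. Then $\osc w_k^M\le MB$, and $w_k^{N+1}-Pw_{k+1}^N$ has oscillation at most $(M+1)B$. Let $\Theta<\infty$ be the sum over $j\ge0$ of the operator norms of $P^j$ with respect to $\osc$. Iterating gives $\osc V_k^N\le(2M+\Theta(M+1))B$.
\end{proof}

\section{Forgetting the End of the Horizon}\label{sec:memory}
Assumptions~\ref{as:wp}--\ref{as:reg} hold throughout Sections~\ref{sec:memory} and~\ref{sec:loop}. For bounded $g:Z\to\R$, define
\[
(Tg)(x,i)=\inf_{u\in U(x,i)}\Big\{\ell(x,u,i)+\sum_jp_{ij}\,g(f(x,u,i),j)\Big\},\qquad T_kg=\xi_k+Tg .
\]
The operator $T$ is monotone and concave, and it commutes with the addition of constants. Hence it increases neither $\|g-g'\|_\infty$ nor $\osc(g-g')$.

Let $\RR$ be the uniform closure of the set of functions $V_k^N+\text{constant}$, with $N\ge M$ and coefficients in $[-2,2]$. Its elements satisfy the bounds of Assumption~\ref{as:reg}. It is invariant under every $T_k$ with such coefficients, because $V_k^{N+1}=T_kV_{k+1}^N$. We measure the influence of the end of the horizon by
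\[
\Delta(N)=\sup_{g,g'\in\RR}\E\osc\big(T_0\cdots T_{N-1}g-T_0\cdots T_{N-1}g'\big).
\]
This function is nonincreasing, and $\Delta(0)\le2C$.

\subsection{Preliminary lemmas}
The first lemma describes what happens when the difference of two value functions is added to the price.

\begin{lemma}[Extrapolation]\label{lem:extra}
For $t=L-1,\dots,0$, let $h_t=\xi_t+Th_{t+1}$ and $h'_t=\xi_t+Th'_{t+1}$. Let $\tilde h_L=h_L$ and $\tilde h_t=\tilde\xi_t+T\tilde h_{t+1}$, where
\[
\tilde\xi_t\le\xi_t+\lambda(h_t-h'_t)+\eta
\]
for constants $\lambda,\eta\ge0$. Then $\tilde h_0\le h_0+L\lambda(h_0-h_0')+L\eta$.
\end{lemma}

\begin{proof}
For $b\ge0$, the function $h$ is the convex combination of $h+b(h-h')$ and $h'$ with weights $1/(1+b)$ and $b/(1+b)$. Concavity gives
\[
T\big(h+b(h-h')\big)\le Th+b(Th-Th').
\]
Since $Th_{t+1}-Th'_{t+1}=h_t-h'_t$, backward induction and monotonicity give
\[
\tilde h_t\le h_t+(L-t)\big(\lambda(h_t-h_t')+\eta\big).\qedhere
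\]
\end{proof}

The second lemma expresses such a difference in terms of the $\phi_\alpha$.

\begin{lemma}[Approximation]\label{lem:approx}
Fix $0<\delta\le2C$. Consider the functions $d:Z\to[-\frac12,\frac12]$, required in case (F) to be $(2C/\delta)$-Lipschitz in $x$. There is a continuous map $d\mapsto b$ into coefficient vectors supported on a fixed finite set such that
\[
\Big\|d-\sum_\alpha b_\alpha\phi_\alpha\Big\|_\infty\le\frac1{16},\qquad
\|b\|_2\le R(\delta):=\begin{cases}\sqrt S/2&\text{in case (T)},\\ c_{n,s}\sqrt\nu\,(C/\delta)^s&\text{in case (F)}.\end{cases}
\]
\end{lemma}

\begin{proof}
In case (T), take $b=d$. In case (F), extend each $d(\cdot,i)$ to the cube by McShane's formula and truncate at $\pm\frac12$. Then extend it evenly and $2$-periodically in each variable. These steps preserve the Lipschitz bound.

Convolve with the product Jackson kernel of degree at most $p$. This kernel is even and nonnegative, has integral one, and has first absolute moment $O_n(1/p)$ \citep[Ch.~7]{DL}. For $p=\lceil c_nC/\delta\rceil$ the error is at most $1/16$. The result is a cosine polynomial bounded by $\frac12$, so by Parseval's identity its coefficients have Euclidean norm at most $2^{n/2}$. Passing to the $\phi_{m,i}$ multiplies this norm by at most $(1+p)^s$.
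\end{proof}

\subsection{A contraction estimate}
The next lemma is the central step. If two value functions stay apart, adding their difference to the price changes the optimal cost by an amount linear in the length of the block. Yet this addition hardly changes the law of the prices.

\begin{lemma}[Contraction]\label{lem:contract}
Let $g\in\RR$. Let $g'$ be arbitrary in case (T), and let $g'\in\RR$ in case (F). Suppose that $\delta=\osc(g-g')\in(0,2C]$. Let $m\in\N$ and $a\ge\max\{\Delta(m),\delta\}$. If
\begin{equation}\label{eq:L}
L\ge18m\qquad\text{and}\qquad L\ge408^2\,I\,a^2R(\delta)^2/\sigma^2,
\end{equation}
then $\E\osc(T_0\cdots T_{L-1}g-T_0\cdots T_{L-1}g')\le\delta/2$.
\end{lemma}

\begin{proof}
Add a constant to $g'$ so that $\|g-g'\|_\infty=\delta/2$. Put $R=R(\delta)$ and $\eps=24a/L$.

\emph{Step 1: functions of the coefficients.}
For a sequence $\zeta=(\zeta_0,\dots,\zeta_{L-1})$ with entries in $[-2,2]$, define
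\[
h_t[\zeta]=T_t\cdots T_{L-1}g,\qquad h'_t[\zeta]=T_t\cdots T_{L-1}g',\qquad d_t[\zeta]=(h_t-h_t')/\delta .
\]
Then $|d_t|\le\frac12$. The price $\xi_t$ cancels in $d_t$, so $d_t$ depends only on $\zeta_{t+1},\dots,\zeta_{L-1}$. Let $b_t[\zeta]$ be given by Lemma~\ref{lem:approx} for $d_t$, and put $v_t=\sum_\alpha b_{t,\alpha}\phi_\alpha$. Thus $|v_t-d_t|\le\frac1{16}$ and $|v_t|\le\frac9{16}$.

\emph{Step 2: two shifted sequences.}
From now on $\zeta$ has the law of Assumption~\ref{as:noise}. Define $\zeta^+$ and $\zeta^-$ recursively, for $t=L-1,\dots,0$, by
\[
\zeta^\pm_t=\zeta_t\pm(\eps/\sigma)\,b_t[\zeta^\pm].
\]
The corresponding prices are $\xi_t^\pm=\xi_t\pm\eps v_t[\zeta^\pm]$. By \eqref{eq:L}, $\eps R/\sigma\le1$, so all entries stay in $[-2,2]$.

Given the later coefficients, $\zeta_t^\pm$ is a translate of $\zeta_t$ by a finitely supported vector of norm at most $\eps R/\sigma$. Compute the affinity of the laws of $\zeta$ and $\zeta^\pm$ by integrating over time $0$, then time $1$, and so on. By \eqref{eq:fisher}, each integration contributes a factor of at least $1-I\eps^2R^2/(8\sigma^2)$. The distance between the laws therefore satisfies
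\begin{equation}\label{eq:tv}
d_{\rm TV}(\zeta,\zeta^\pm)\le\frac{\sqrt{LI}\,\eps R}{2\sigma}=\frac{12\sqrt I\,aR}{\sigma\sqrt L}\le\frac1{34}.
\end{equation}

\emph{Step 3: the effect of the shifts on the mean.}
Fix $\bar z\in Z$ and put $F[\zeta]=h_0[\zeta](\bar z)$. For a deterministic function $\psi$, let
\[
\Psi_t(\psi)=\E\big[(T_0\cdots T_{t-1}(\xi_t+\psi))(\bar z)\big].
\]
Each $\Psi_t$ is concave and $1$-Lipschitz in the supremum norm. Define the functions of a coefficient sequence
\[
A^\pm=\frac1{\eps L}\sum_{t=0}^{L-1}\Big(\Psi_t(Th_{t+1}\pm\eps v_t)-\Psi_t(Th_{t+1})\Big).
\]
At every sequence, these two properties of $\Psi_t$ give
\begin{equation}\label{eq:A}
A^++A^-\le0,\qquad |A^\pm|\le\tfrac9{16}.
\end{equation}
Along $\zeta^\pm$ we have $h_t=\xi_t+(Th_{t+1}\pm\eps v_t)$, and the term in parentheses is independent of $\xi_t$. Hence, along $\zeta^\pm$,
\[
\E\,\Psi_{t-1}(Th_t)=\E\,\Psi_t(Th_{t+1}\pm\eps v_t)\quad(t\ge1),\qquad \E F=\E\,\Psi_0(Th_1\pm\eps v_0).
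\]
Also $\Psi_{L-1}(Tg)=\E F[\zeta]$. The sum defining $A^\pm$ thus telescopes in expectation:
\begin{equation}\label{eq:mean}
\E F[\zeta^\pm]-\E F[\zeta]=\eps L\,\E A^\pm[\zeta^\pm].
\end{equation}

\emph{Step 4: the effect of the shifts on each path.}
We have $\xi_t\le\xi_t^-+\eps d_t[\zeta^-]+\eps/16$. Lemma~\ref{lem:extra} gives
\[
h_0[\zeta]-h_0[\zeta^-]\le\eps L\big(d_0[\zeta^-]+\tfrac1{16}\big).
\]
Likewise $\xi_t\le\xi_t^+-\eps d_t[\zeta^+]+\eps/16$. Apply the lemma with $h$ and $h'$ exchanged, and use $|h_0-h_0'|\le\delta/2$ twice, to get
\[
h_0[\zeta]-h_0[\zeta^+]\le\eps L\big(-d_0[\zeta^+]+\tfrac1{16}\big)+\delta .
\]
Let $\Omega^\pm=\osc(h_0[\zeta]-h_0[\zeta^\pm])$. Evaluating each inequality where its right side is smallest yields
\begin{equation}\label{eq:path}
\begin{aligned}
F[\zeta]-F[\zeta^-]&\le\eps L\big(\min d_0[\zeta^-]+\tfrac1{16}\big)+\Omega^-,\\
F[\zeta]-F[\zeta^+]&\le\eps L\big(-\max d_0[\zeta^+]+\tfrac1{16}\big)+\Omega^++\delta .
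\end{aligned}
\end{equation}
The functions $h_m[\zeta]$ and $h_m[\zeta^\pm]$ lie in $\RR$ and are independent of $\zeta_0,\dots,\zeta_{m-1}$. Applying the unshifted $T_0\cdots T_{m-1}$ to both leaves a difference of expected oscillation at most $\Delta(m)$. Restoring the $m$ shifts changes one of them by at most $\frac9{16}\eps m$ in norm. Therefore
\begin{equation}\label{eq:omega}
\E\,\Omega^\pm\le a+\tfrac98\eps m .
\end{equation}

\emph{Step 5: conclusion.}
Put $G^-=A^-+\min d_0$ and $G^+=A^+-\max d_0$. By \eqref{eq:mean}--\eqref{eq:omega},
\[
-\E G^-[\zeta^-]-\E G^+[\zeta^+]\le\frac18+\frac{3a}{\eps L}+\frac{9m}{4L}\le\frac38 .
\]
By \eqref{eq:A}, each $G^\pm$ has oscillation at most $17/8$, and $G^-+G^+\le-\osc d_0$ at every sequence. Using \eqref{eq:tv} to replace both $\zeta^-$ and $\zeta^+$ by $\zeta$, we obtain
\[
\E\osc d_0[\zeta]\le\frac38+2\cdot\frac{17}8\cdot\frac1{34}=\frac12 .\qedhere
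\]
\end{proof}

\subsection{Rates}

\begin{theorem}[Loss of memory]\label{thm:memory}
Let Assumptions~\ref{as:wp}--\ref{as:reg} hold.
\begin{itemize}
\item[i.] In case (T), with $N_0=\lceil408^2ISC^2/\sigma^2\rceil$,
\[
\Delta(N)\le2C\,2^{-\lfloor N/N_0\rfloor}.
\]
\item[ii.] In case (F), with $N_1=1+I\nu C^2/\sigma^2$ and a constant $c$ depending only on $n$ and $s$,
\[
\Delta(N)\le c\,C\,(N_1/N)^{1/(2s-2)},\qquad N\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take $m=0$, $a=2C$ and $L=N_0$ in Lemma~\ref{lem:contract}. Apply it to successive blocks, conditioning each time on the later prices.

For (ii), we feed the bound obtained at one scale into the next. Put $a_k=2C\,16^{-k}$ and $\delta_k=a_k/32$. Suppose that $\Delta(m_k)\le a_k$, which holds for $k=0$ with $m_0=0$. Let
\[
L_k=18m_k+\big\lceil408^2Ia_k^2R(\delta_k)^2/\sigma^2\big\rceil .
\]
Both $R(\delta)$ and $\delta R(\delta)$ are decreasing. Hence $\max\{a_k,\delta\}R(\delta)\le a_kR(\delta_k)$ for $\delta\ge\delta_k$. By Lemma~\ref{lem:contract}, a block of length $L_k$ halves in expectation any oscillation $\delta\ge\delta_k$. It does not increase a smaller one. Thus
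\[
\Delta(N+L_k)\le\tfrac12\Delta(N)+\tfrac12\delta_k\qquad\text{for all }N .
\]
Five applications give $\Delta(m_{k+1})\le a_k/32+\delta_k=a_{k+1}$, where $m_{k+1}=m_k+5L_k$.

Let $\Gamma=16^{2s-2}>256$. Then $m_{k+1}\le91m_k+c'N_1\Gamma^k$, so $m_k\le c''N_1\Gamma^k$, with $c',c''$ depending only on $n$ and $s$. Given $N$, choose the largest $k$ with $c''N_1\Gamma^k\le N$ and use $\Delta(N)\le a_k$. If there is no such $k$, use $\Delta(N)\le2C$.
\end{proof}

\section{Closed-Loop Properties}\label{sec:loop}

\subsection{Performance assessment}
We compare EMPC with all controllers that know the entire price sequence in advance. Call a controller \emph{admissible} if $u_k\in U(z_k)$ is a measurable function of all prices and of $\theta_0,\dots,\theta_k$.

Fix $g\in\RR$ and $\bar z\in Z$. Subtract from $T_k\cdots T_{k+N-1}g$ its value at $\bar z$. By Theorem~\ref{thm:memory}, these functions form a Cauchy sequence in expected supremum norm. Their limit $h_k^\star\in\RR$ is a stationary function of $\xi_k,\xi_{k+1},\dots$. By continuity of $T$,
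\[
T_kh^\star_{k+1}=h_k^\star+c_k
\]
for a bounded, stationary and ergodic scalar sequence $c_k$. Put $J^\star=\E c_0$. Along any trajectory, define the rotated stage cost
\[
r_k=\ell(x_k,u_k,\theta_k)+\sum_jp_{\theta_kj}h^\star_{k+1}(x_{k+1},j)-(Th^\star_{k+1})(z_k)\ \ge0 .
\]

\begin{theorem}[Average performance]\label{thm:performance}
Let Assumptions~\ref{as:wp}--\ref{as:reg} hold. Every admissible controller has lower limiting average cost at least $J^\star$ almost surely, and one attains $J^\star$. For $N>M$ and every initial state, the EMPC closed loop satisfies, almost surely,
\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\ell_k(x_k,u_k,\theta_k)\le J^\star+\Delta(N-M-1).
\]
\end{theorem}

\begin{proof}
By the definitions,
\begin{equation}\label{eq:rot}
\ell_k(x_k,u_k,\theta_k)+h^\star_{k+1}(z_{k+1})-h_k^\star(z_k)=c_k+r_k+\eta_{k+1},
\end{equation}
where, given the prices, the $\eta_k$ are bounded martingale differences. The ergodic theorem and the martingale strong law give
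\begin{equation}\label{eq:avg}
\frac1K\sum_{k<K}\ell_k(x_k,u_k,\theta_k)=J^\star+\frac1K\sum_{k<K}r_k+o(1)\qquad\text{almost surely}.
\end{equation}
This proves the lower bound. A Borel selection with $r_k=0$ attains it.

The EMPC input attains the minimum in $TV^{N-1}_{k+1}$, so
\[
r_k\le\omega_k:=\osc(V_{k+1}^{N-1}-h^\star_{k+1}).
\]
Up to constants, these two functions are the images of $V^M_{k+N-M}$ and $h^\star_{k+N-M}$ under $T_{k+1}\cdots T_{k+N-M-1}$. By independence, $\E\omega_k\le\Delta(N-M-1)$. The sequence $\omega_k$ is stationary and ergodic, so \eqref{eq:avg} gives the claim.
\end{proof}

\subsection{Convergence to the optimal regime}
With tabular prices, EMPC makes exactly optimal decisions with high probability and forgets its initial state.

\begin{theorem}[Turnpike in distribution]\label{thm:turnpike}
Let Assumptions~\ref{as:wp}--\ref{as:reg} hold in case (T). For $N>M$, put
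\[
\eps_N=2\big(S^3\sqrt I\,\Delta(N-M-1)/\sigma\big)^{1/2}.
\]
\begin{itemize}
\item[i.] Almost surely, at each time and each $z\in Z$, all inputs with $r_k=0$ lead to the same successor state. For each $k$, with probability at least $1-\eps_N$, EMPC selects this successor at every $z$.
\item[ii.] Let $\Pi_k$ be the transition matrix of $z_k$ under these successors. There is an almost surely unique stationary sequence of price-dependent laws $\mu_k^\star$ on $Z$ with $\mu^\star_{k+1}=\mu_k^\star\Pi_k$. The law $\mu_k$ of $z_k$ under EMPC, given the prices, satisfies
\[
\E\|\mu_k-\mu_k^\star\|_1\le S\,2^{-\lfloor m/N_0\rfloor}+2m\eps_N\qquad\text{for }0\le m\le k .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $z=(x,i)$ and two possible successors $x'\ne x''$. Compare their least costs in the minimization defining $Th^\star_{k+1}(z)$. Since $h^\star_{k+1}=\xi_{k+1}+Th^\star_{k+2}-c_{k+1}$, the difference is $p_{i,\bet(i)}\,\xi_{k+1}(x',\bet(i))$ plus an independent term. As $p_{i,\bet(i)}\ge1/\nu$, it lies in $[-t,t]$ with probability at most $\nu\sqrt I\,t/\sigma$, by \eqref{eq:fisher}.

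A union bound shows that all such differences exceed $t$ in absolute value, except with probability at most $S^3\sqrt I\,t/\sigma$. This gives uniqueness. If also $\omega_k\le t$, EMPC selects the optimal successors. Markov's inequality for $\omega_k$ and optimization over $t$ prove (i).

By uniqueness, the derivative of $T_0\cdots T_{m-1}(h_m^\star+t\psi)$ at $t=0$ is $\Pi_0\cdots\Pi_{m-1}\psi$, for each $\psi:Z\to\R$. Apply Lemma~\ref{lem:contract} block by block to the pair $h_m^\star$, $h_m^\star+t\psi$. Dividing by $t$ and using Fatou's lemma gives
\[
\E\osc(\Pi_0\cdots\Pi_{m-1}\psi)\le2^{-\lfloor m/N_0\rfloor}\osc\psi .
\]
Sum this over the indicators of the points of $Z$. The set of laws $\mu\,\Pi_{k-m}\cdots\Pi_{k-1}$, with $\mu$ arbitrary, then has expected $\ell^1$-diameter at most $S2^{-\lfloor m/N_0\rfloor}$. These compact sets decrease with $m$, so their intersection is a single law $\mu_k^\star$. Every invariant sequence lies in this intersection. By (i), $\mu_k$ lies in the $m$th set except with probability at most $m\eps_N$.
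\end{proof}

\begin{remark}
For $\nu=1$ both laws are point masses, and (ii) gives a mean square bound. With unknown future modes, mean square convergence can fail. Take states and modes in $\{-1,1\}$, fair independent modes, $x^+=u$, $\ell=\mathbf 1_{\{u\ne\theta x\}}$, $\sigma<\frac12$ and no terminal constraint. By backward induction the mode-averaged value function has oscillation at most $2\sigma$, so EMPC always applies $u=\theta x$. Trajectories from $1$ and $-1$ remain opposite forever.
\end{remark}

\section{Sharpness of the Rates}
In this section there is no terminal constraint. We write $J_N$ for the expected upper limiting average cost of EMPC.

\subsection{A system that postpones its optimal regime}\label{sec:example}
Fix an odd $N\ge3$ and $\kappa>0$. Put $q=1/(4N)$ and $\beta=1-q$. The modes $\theta_k=(\gamma_k,\chi_k)$ are independent in time. Here $\gamma_k$ is uniform on a finite set, and $\chi_k$ is an independent \emph{reset} indicator with $\Prob(\chi_k=1)=q$.

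The state is $x=(y,w)$. The register $w$ takes finitely many values, and $w_{k+1}$ is a function of $(w_k,\gamma_k)$ alone. The component $y\in\{o,0,1\}$ is controlled: $y^+=u\in\{o,0,1\}$ if $\chi=0$, and $y^+=o$ if $\chi=1$.

The nominal costs of $y=o,0,1$ are $\kappa,-5\kappa,5\kappa$. The pairs
\[
(y,u)=(o,o),\ (o,0),\ (0,1),\ (1,0)
\]
are free, and any other pair costs an extra $13\kappa$. Thus idling at $o$ costs $\kappa$ per step, while cycling between $0$ and $1$ costs zero on average.

The price $\xi_k((o,w),\theta)$ is unaffected by the inputs. Decisions therefore depend only on the relative price
\[
e_k(y,w,\theta)=\xi_k((y,w),\theta)-\xi_k((o,w),\theta).
\]
For $y\in\{0,1\}$, with $\oplus$ denoting addition modulo $2$, define
\[
\Sigma_{t,t'}(y,w)=\sum_{j=0}^{t'-t-1}\beta^j\,\E^\theta\big[e_{t+j}(y\oplus j,w_{t+j},\theta_{t+j})\mid w_t=w\big].
\]
Let $\mathcal E_k$ be the event that $|\Sigma_{t,t'}(y,w)|\le\kappa$ for all $y,w$ and all $k-N\le t\le t'\le k+N+60$.

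\begin{lemma}\label{lem:idle}
If this system satisfies Assumptions~\ref{as:wp}--\ref{as:reg} and $|e_k|\le\kappa/4$, then
\[
J_N-J^\star\ge\kappa\,\Prob(\mathcal E_0)/22 .
\]
\end{lemma}

\begin{proof}
We first show that, on $\mathcal E_k$, EMPC does not leave $o$ at any time $t\in[k-N,k+59]$. Put $t'=t+N$. Up to a function of time and $w$, the mode-averaged cost-to-go $W_j$ satisfies $W_{t'}=0$ and
\[
W_j(y,w)=\text{cost}(y)+\E^\theta e_j(y,w,\theta)+\beta\,\E^\theta\min_u\big\{\text{extra cost}(y,u)+W_{j+1}(u,w^+)\big\}.
\]
If only free pairs are allowed, then for $y\in\{0,1\}$
\[
W_j(y,w)=\text{cost}(y)\,\frac{1-(-\beta)^{t'-j}}{1+\beta}+\Sigma_{j,t'}(y,w)\in[-6\kappa,6\kappa].
\]
In that case $W_j(0,w)\le\kappa$, and by induction $W_j(o,w)\in[-6\kappa,2\kappa]$. An extra cost of $13\kappa$ is thus never worthwhile, and these formulas hold for the unrestricted problem too.

Since $N$ is odd,
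\[
W_{t+1}(0,w)\ge-\kappa-5\kappa\frac{1-\beta^{N-1}}{1+\beta},\qquad
W_{t+1}(o,w)\le2\kappa-5\kappa\frac{\beta+\beta^{N-1}}{1+\beta}.
\]
The second bound comes from entering the cycle one step later. As $\beta^{N-1}\ge\frac34$ and $q\le\frac1{12}$,
\[
W_{t+1}(o,w)-W_{t+1}(0,w)\le3\kappa-5\kappa\frac{2\beta^{N-1}-q}{1+\beta}\le3\kappa-\tfrac{85}{24}\kappa<0 .
\]
So EMPC stays at $o$.

Now let $k\ge N$. Independently of the prices, a reset occurs in $[k-N,k-1]$ with probability $1-\beta^N>\frac15$. On this event and $\mathcal E_k$, the closed loop is at $o$ at times $k,\dots,k+60$. Measured with relative prices, its next $60$ steps cost $60\kappa$.

Compare the policy that enters the cycle whenever it can. It spends fewer than $7$ of these steps at $o$ in expectation. Each stay in the cycle starts at $0$, so it has nonpositive nominal cost. Its expected cost is therefore at most $7\kappa+60\kappa/4=22\kappa$.

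Values of $h^\star_{k+60}$ with the same $(w,\theta)$ differ by at most $24\kappa$, because the same successor is available from every $y$. Subtract \eqref{eq:rot} for the two policies, and use $r_j\ge0$ for the second. For EMPC this gives
\[
\sum_{j=k}^{k+59}\E r_j\ge(60-22-24)\,\kappa\,\Prob(\mathcal E_0)/5 .
\]
The claim follows from \eqref{eq:avg} and the reverse Fatou lemma, since $14/300>1/22$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Sharpness]\label{thm:lower}
Fix a density $\rho$ as in Assumption~\ref{as:noise} and an odd horizon $N\ge3$. There are systems, depending on $N$, that satisfy Assumptions~\ref{as:wp}--\ref{as:reg} with $M=1$ and no terminal constraint, and have the following properties.
\begin{itemize}
\item[i.] For every even $\nu$, every $C>0$ and $\sigma\le C/800$, there is one in case (T), with $S=3\nu$, for which
\[
J_N-J^\star\ge c\,C\exp\big(-c'\sigma^2N/(SC^2)\big).
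\]
Here $c,c'>0$ are absolute constants.
\item[ii.] For every $n$ and $s>n+1$ there are $C,c,\sigma_0>0$, depending only on $n$ and $s$, with the following property. For $\sigma\le\sigma_0$ and $N\ge\sigma^{-2}$, there is one in case (F), with $\nu=2^{n+2}$ and $X$ a finite subset of the cube, for which
\[
J_N-J^\star\ge c\,(\sigma^2N)^{-1/(2s-2)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:idle}. Note that a sum $\sum_j\beta^ja_j$ is a convex combination of the partial sums of the $a_j$.

(i) Omit the register, let $\gamma_k$ take $\nu/2$ values, and put $\kappa=C/50$. Then $\sigma\le\kappa/16$ and $|e_k|\le\kappa/4$. With coefficients in $[-2,2]$, the stage cost has oscillation at most $B=23\kappa+4\sigma$. All states have the same successors and the modes are independent in time, so every value function has oscillation at most $2B\le C$.

Sum the mode-averaged prices along the three paths $y_t=o$, $y_t=0\oplus t$ and $y_t=1\oplus t$. This gives three independent symmetric random walks, with step variance at most $2\sigma^2/\nu$. The event $\mathcal E_0$ holds if all three stay in $[-\kappa/4,\kappa/4]$ for $2N+60$ steps.

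Split time into blocks of length $b=\lfloor\nu\kappa^2/(256\sigma^2)\rfloor\ge1$. By Kolmogorov's inequality, a walk stays within $\kappa/8$ of its starting value throughout a block with probability at least $\frac12$. By symmetry, with probability at least $\frac14$ its net increment also has sign opposite to that value. If this happens in every block, the walk is within $\kappa/8$ of zero at block ends and within $\kappa/4$ throughout. Hence
\[
\Prob(\mathcal E_0)\ge4^{-3\lceil(2N+60)/b\rceil},
\]
which proves (i).

(ii) In this part, $O(\cdot)$ hides constants depending only on $n$ and $s$. Let $p$ be odd and put $\kappa=1/p$. The register is $w=(j,\varsigma)\in\{0,\dots,p-1\}^n\times\{\pm1\}$. For $\gamma=(b,\varsigma')\in\{0,1\}^n\times\{\pm1\}$, set
\[
j^+=\lfloor(j+pb)/2\rfloor\ \text{ componentwise},\qquad\varsigma^+=\varsigma' .
\]
The uniform law is invariant. Since $p$ is odd, $\lfloor i/2\rfloor+\lfloor(i+p)/2\rfloor=i+(p-1)/2$ for every integer $i$. Both terms are monotone, so two registers driven by the same modes satisfy
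\begin{equation}\label{eq:couple}
\E^\theta\|j_k-j_k'\|_1=2^{-k}\|j_0-j_0'\|_1 .
\end{equation}
Embed the states in the cube by
\begin{equation}\label{eq:embed}
x=\kappa\big(j+\tfrac12\mathbf 1+\varsigma\,\tau_y\,\mathrm e_1\big),\qquad(\tau_o,\tau_0,\tau_1)=(\tfrac18,\tfrac28,\tfrac38),
\end{equation}
where $\mathrm e_1$ is the first coordinate vector. Distinct states are at least $\kappa/8$ apart.

\emph{Regularity.} Fix $0<\vartheta<\min\{1,s-n-1\}$. Prices with coefficients in $[-2,2]$ have $C^{1,\vartheta}$ norm $O(\sigma)$. Apply the same inputs from two states $x\ne x'$. After one step, $y$ and $\varsigma$ agree. The nominal costs thus differ by at most $23\kappa\le184\|x-x'\|$. By \eqref{eq:couple}, the expected sums of prices differ by $O(\sigma\|x-x'\|)$. The value functions are therefore Lipschitz, uniformly in $p$ and the horizon. Since the modes are independent in time, their oscillation is $O(1)$ as well. This gives Assumption~\ref{as:reg}.

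\emph{Replacing the register by a uniform one.} We have $|e_k|=O(\sigma\kappa)$. For two registers with the same sign, the relative prices differ by
\[
O\big(\sigma\kappa\,(\kappa\|j-j'\|_1)^\vartheta\big).
\]
By \eqref{eq:couple} and Jensen's inequality, replacing the initial register in $\Sigma_{t,t'}$ by a uniform one changes it by $O(\sigma\kappa)$. Choose $\sigma_0$ so that this change is at most $\kappa/2$ and $|e_k|\le\kappa/4$.

\emph{Low frequencies cancel.} Let $\bar e_t(y)$ be the average of $e_t$ over the mode and a uniform register. For an integer $m$,
\[
\frac1{2p}\sum_{i=0}^{p-1}\sum_{\pm}\cos\frac{\pi m(i+\frac12\pm\tau)}p=0\qquad\text{unless }2p\mid m .
\]
The zero frequency cancels in $e_t$. So only nonzero frequencies in $2p\,\N^n$ contribute to $\bar e_t(y)$, which is centered with variance $O(\sigma^2p^{-2s})$.

By Kolmogorov's inequality, the two walks with increments $\bar e_t(y\oplus t)$, $y\in\{0,1\}$, stay in $[-\kappa/4,\kappa/4]$ for $2N+60$ steps with probability $1-O(\sigma^2Np^{2-2s})$. On this event $\mathcal E_0$ holds. Take for $p$ the least odd integer above a large constant times $(\sigma^2N)^{1/(2s-2)}$. Then $\Prob(\mathcal E_0)\ge\frac12$, and Lemma~\ref{lem:idle} gives $J_N-J^\star\ge1/(44p)$.
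\end{proof}

\begin{remark}
Prices that are affine in the state would not suffice. Take the system \eqref{eq:embed} with $p=1$, remove the resets, and use any affine prices with slopes of norm at most one. The random sign $\varsigma$ makes every term of $\Sigma_{t,t'}$ after the first vanish. The first part of the proof of Lemma~\ref{lem:idle} then applies with $\beta=1$. For every odd $N\ge3$, EMPC started at $o$ idles forever and loses at least $3/4$ per step.
\end{remark}

\section{Conclusions}
For Markovian switching systems with regular value functions, small random cost variations that are known over the horizon make scenario-tree EMPC asymptotically optimal, without dissipativity (Theorems~\ref{thm:memory} and~\ref{thm:performance}). With tabular prices the worst-case horizon scale is $SC^2/\sigma^2$. With Fourier prices the worst-case loss is of order $(\sigma^2N)^{-1/(2s-2)}$ (Theorem~\ref{thm:lower}).

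The numerical constants have not been optimized, and the results bound the horizon, not the effort of solving each problem. The proofs use exact price forecasts and concavity of the Bellman operator. They do not cover inexact forecasts or risk-averse objectives.

\begin{thebibliography}{99}

\bibitem[Aizenman and Wehr(1990)]{AW}
M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.}, 130, 1990.

\bibitem[Alden and Smith(1992)]{AS}
J.~M. Alden and R.~L. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. \emph{Oper. Res.}, 40, 1992.

\bibitem[Angeli et~al.(2012)]{AAR}
D.~Angeli, R.~Amrit and J.~B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem[DeVore and Lorentz(1993)]{DL}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

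\bibitem[E et~al.(2000)]{EKMS}
W.~E, K.~Khanin, A.~Mazel and Ya.~Sinai. Invariant measures for Burgers equation with stochastic forcing. \emph{Ann. of Math.}, 151, 2000.

\bibitem[Gr\"une(2013)]{Gru}
L.~Gr\"une. Economic receding horizon control without terminal constraints. \emph{Automatica}, 49, 2013.

\bibitem[Gr\"une and Pirkelmann(2020)]{GP}
L.~Gr\"une and S.~Pirkelmann. Economic model predictive control for time-varying system: performance and stability results. \emph{Optimal Control Appl. Methods}, 41, 2020.

\bibitem[Hairer et~al.(2011)]{HMS}
M.~Hairer, J.~C. Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149, 2011.

\bibitem[Hern\'andez-Lerma and Lasserre(1990)]{HL}
O.~Hern\'andez-Lerma and J.~B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. \emph{IEEE Trans. Automat. Control}, 35, 1990.

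\bibitem[Imry and Ma(1975)]{IM}
Y.~Imry and S.-k. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.}, 35, 1975.

\bibitem[Iturriaga et~al.(2017)]{IKZ}
R.~Iturriaga, K.~Khanin and K.~Zhang. Exponential convergence of solutions for random Hamilton--Jacobi equations. arXiv:1703.10218, 2017.

\bibitem[Loff and Skomra(2026)]{LS}
B.~Loff and M.~Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

\bibitem[Mairesse(1997)]{Mai}
J.~Mairesse. Products of irreducible random matrices in the $(\max,+)$ algebra. \emph{Adv. in Appl. Probab.}, 29, 1997.

\bibitem[Merlet(2004)]{Mer}
G.~Merlet. Memory loss property for products of random matrices in the max-plus algebra. arXiv:math/0405452, 2004.

\bibitem[M\"uller and Gr\"une(2016)]{MG}
M.~A. M\"uller and L.~Gr\"une. Economic model predictive control without terminal constraints for optimal periodic behavior. \emph{Automatica}, 70, 2016.

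\bibitem[Schie{\ss}l et~al.(2026)]{SOBFG}
J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser and L.~Gr\"une. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

\bibitem[Schwenkel et~al.(2022)]{SHMA}
L.~Schwenkel, A.~Hadorn, M.~A. M\"uller and F.~Allg\"ower. Linearly discounted economic MPC without terminal conditions for periodic optimal operation. arXiv:2205.03118, 2022.

\bibitem[Sopasakis et~al.(2016)]{SHPB}
P.~Sopasakis, D.~Herceg, P.~Patrinos and A.~Bemporad. Stochastic economic model predictive control for Markovian switching systems. arXiv:1610.10014, 2016.

\bibitem[Spielman and Teng(2004)]{ST}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.

\end{thebibliography}
\end{document}
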